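\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sph}{\mathcal S^{m-1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Large Factor Models through Ranks Alone:\\ Near-Parametric Rates without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based estimators of large factor models tolerate heavy tails and unknown marginal transformations, but their theory rests on an elliptical latent distribution. We remove that assumption. Consider $n$ independent observations of $p$ variables, each tending to increase with its own linear combination of a known, fixed number $m\ge2$ of latent factors. Suppose that the factors have a density bounded below on some ball, the loadings are in general position, every variable responds with strength bounded below, and the variables are weakly dependent given a latent state. An estimator built from marginal Kendall's tau then recovers the loading directions, up to a linear map, with root mean squared error of order $w_n=\sqrt{\log(np)/n}+\sqrt{\log(np)/p}$. No moments, symmetry or smoothness are needed, and the data may be binary. For bounded factors, well-spread loadings, unknown analytic response curves and a conditional dependency graph of bounded degree, a polynomial-time algorithm attains the rate $w_n$ uniformly over the loadings. It attains the same rate for the idiosyncratic rank covariance matrix in spectral norm. When $p\ge n$, the uniform loading rate cannot be improved even in a linear model with Gaussian noise and observed factors. The main tool is a rigidity theorem: the orderings within the rows of a low-rank matrix determine its factorization, with an error proportional to the error in the orderings.
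\end{abstract}

\section{Introduction}

This paper studies large factor models in which only the ranks of the data can be trusted. The leading example is the approximate factor model of Bai and Ng (2002), observed through unknown increasing transformations:
\begin{equation}\label{model}
y_{it}=g_i(\beta_i'f_t+u_{it}),\qquad i\le p,\ t\le n.
\end{equation}
Here $f_t\in\R^m$ is a latent factor, $\beta_i$ is a loading vector and $u_{it}$ is an idiosyncratic error. We ask how well the loadings can be estimated when the functions $g_i$, the law of the factors and the laws of the errors are all unknown.

Fan, Liu and Wang (2018) brought Kendall's tau into the POET procedure of Fan, Liao and Mincheva (2013). They showed that heavy tails do not worsen the rates if factors and errors are jointly elliptical with four moments. Later work kept ellipticity and removed the moment conditions (He et al., 2022; Xu et al., 2025), most recently with weak factors and anomalous observations (Cen, Yan and Cho, 2026). Ellipticity can be traded for moments (Fan, Wang and Zhong, 2018) or for a quantile restriction (Chen, Dolado and Gonzalo, 2021; Liu, 2026), provided that the model is linear on the observed scale. Unknown $g_i$ are allowed in copula models (Han and Liu, 2014; Zhao and Udell, 2020), where the latent vector is again elliptical. General factors are allowed in generalized factor models (Chen, Li and Zhang, 2020), where the link is known. Each of these theories fixes either the scale of measurement or the shape of the latent distribution.

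A second literature fixes neither. Kruskal and Shepard (1974) proposed fitting a low-rank matrix to monotone transforms of the variables, under the name nonmetric factor analysis. With observed factors, the maximum rank correlation estimator is root-$n$ consistent (Han, 1987; Sherman, 1993). With one latent trait, Douglas (1997) proved consistency on the ordinal scale. Ganti, Balzano and Willett (2015) estimate the transformed matrix when a single unknown link acts on all entries. The closest work on identification is Lyu and Fu (2022). For noiseless mixtures with smooth transformations, they use a linear relation among the rows to force the fitted transformations to be affine. Uniqueness arguments of this type go back to additive conjoint measurement (Luce and Tukey, 1964), and Arias-Castro (2017) proves related stability results for comparisons of distances. To our knowledge, no parametric rate, even up to logarithms, has been established for the noisy model with several latent factors.

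\subsection{Background on Kendall's tau in factor models}

For elliptical data, the correlation of two variables equals $\sin(\pi\tau/2)$, where $\tau$ is their Kendall's tau. This identity turns pairwise rank statistics into a low-rank plus sparse matrix. It is not available for a general factor distribution.

A weaker property survives. If the errors in \eqref{model} are independent of the factors, then $u_{it}-u_{is}$ is symmetric. Given the factors, $\sgn(y_{it}-y_{is})$ is therefore at least as likely to agree with $\sgn\{\beta_i'(f_t-f_s)\}$ as to oppose it. We use only this property, and compute Kendall's tau between each variable and the corresponding row of a candidate low-rank matrix.

The length of $\beta_i$ can be absorbed into $g_i$ and $u_{it}$, so the target is the direction $b_i=\beta_i/\|\beta_i\|$. As in every factor model, the factors are defined only up to an invertible affine map.

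\subsection{Major contributions of this paper}

Following the approach of Fan, Liu and Wang (2018), we separate a general interface from its verification for particular estimators. The interface is Theorem \ref{rigid}. Let $m\ge2$, let the factors have a density bounded below on a ball, and let the loadings be in general position. If the row orderings of a rank-$m$ matrix are within $\eps$ of the true ones, then its loadings are within $C(\eps+w_n)$ of the truth, where
\[
w_n=\sqrt{\log(np)/n}+\sqrt{\log(np)/p}.
\]
The result is global, and it asks for no boundedness or regularity of the candidate matrix. Its linear dependence on $\eps$ is what produces near-parametric rates.

Theorem \ref{main} applies the interface to Kendall's tau. If each variable responds to its index with strength $\gamma$, and $\kappa$ measures cross-sectional dependence, the root mean squared loading error is $O_P(\sqrt\kappa\,w_n/\gamma)$. One estimator covers transformed multivariate $t$ data, skewed errors without moments, and binary responses with unknown links. For $p\ge n$ and bounded $\kappa$, Theorem \ref{lower} shows that the rate is optimal up to $\sqrt{\log p}$. This estimator requires an exponential search.

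Theorem \ref{poly} gives a polynomial-time procedure under stronger conditions, including bounded factors, analytic response curves and conditional sparsity. For $p\ge n$ it estimates every loading direction within $C\sqrt{\log p/n}$, which is the minimax rate. This is the entrywise accuracy that Fan, Liu and Wang (2018) obtain for linear elliptical models. The procedure ends with a POET step on the rank scale.

\subsection{Notations}

A prime denotes transposition and a dot denotes differentiation. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The root mean square of the entries is $\|\cdot\|_n$ for a vector in $\R^n$ and $\|\cdot\|_{np}$ for a $p\times n$ matrix. The unit ball and sphere of $\R^m$ are $\BB$ and $\Sph$. A slab is the region between two parallel hyperplanes. We set $\sgn(0)=0$.

Let $B=(b_1,\dots,b_p)'$, $F=(f_1,\dots,f_n)'$ and $M=BF'$. If factors are transformed by $f\mapsto Hf+\mu$, a loading $a$ acquires the direction
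\[
a^H=(H')^{-1}a/\|(H')^{-1}a\|,\qquad 0^H=0 .
\]
Throughout, $m\ge2$ is fixed and known, $n,p\ge3$, and $c_0\in(0,1)$ is fixed. Positive constants $c,C$ depend only on $m$ and $c_0$, and in Section \ref{sec4} also on the degree bound $d$. Their values may change between occurrences.

\subsection{Paper organization}

Section \ref{sec2} states the interface. Section \ref{sec3} treats the general model and gives the lower bounds. Section \ref{sec4} presents the polynomial-time procedure, and Section \ref{sec5} discusses limitations. All proofs are in the appendices.

\section{A high-level ordinal interface}\label{sec2}

\subsection{Factors and loadings}

The factor $f_t=f(z_t)$ is a function of a latent state $z_t$, which may contain other variables such as a common volatility. The states are independent and identically distributed.

\begin{assum}[Factors]\label{aF}
There is a set $\mathcal Z_0$ of states, called the core, such that the measure $\nu(A)=\PP(z_t\in\mathcal Z_0,\ f_t\in A)$ is supported in $\BB$ and has a Lebesgue density that is at most $1/c_0$ everywhere and at least $c_0$ on $c_0\BB$.
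\end{assum}

Write $T_0=\{t:z_t\in\mathcal Z_0\}$. The assumption says nothing about the tails of $f_t$. After a shift and a rescaling, it holds whenever the law of $f_t$ dominates a multiple of Lebesgue measure on some ball. The upper bound can then be arranged by adding an independent uniform variable to the state and using it to thin the core.

\begin{assum}[Loadings]\label{aB}
The $b_i$ are nonrandom unit vectors.
\begin{itemize}
\item[(a)] There are at least $c_0p$ disjoint sets of $m+1$ variables, called frames, such that any $m$ loadings from a frame form a matrix with smallest singular value at least $c_0$.
\item[(b)] Let $\sigma$ be the uniform distribution on $\Sph$. For every intersection $W$ of three open or closed affine half-spaces,
\[
p^{-1}\#\{i:b_i\in W\cup(-W)\}\ge c_0\sigma(W)-w_n/c_0 .
\]
\end{itemize}
\end{assum}

Part (a) plays the role of pervasiveness. It holds with high probability, for some $c_0$, if the directions are sampled independently from a fixed density on the sphere. Part (b) is used to recover the factors. By the Vapnik--Chervonenkis inequality, it holds with high probability if that density is bounded below, as it is for Gaussian loadings.

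\subsection{Orderings determine the factorization}

For $a,\tilde a\in\R^n$, call the pair $(t,s)$ \emph{discordant} if $\sgn(a_t-a_s)\ne\sgn(\tilde a_t-\tilde a_s)$. For $T\subset\{1,\dots,n\}$ define
\[
d_t=\frac1n\#\{s\in T:(t,s)\text{ is discordant}\},\qquad
D_T(a,\tilde a)^2=\frac1n\sum_{t\in T}d_t^2 .
\]
For $p\times n$ matrices, $D_T^2$ is the average of this quantity over the rows. The distance $D_T$ satisfies the triangle inequality. It is unchanged by strictly increasing transformations of a row.

\begin{thm}\label{rigid}
Under Assumptions \ref{aF} and \ref{aB}(a), the following holds with probability at least $1-C/(np)$, simultaneously for all $\hat B\in\R^{p\times m}$ and $\hat F\in\R^{n\times m}$. Put $\eps=D_{T_0}(\hat B\hat F',M)+w_n$. There are an invertible matrix $H$ and a vector $\mu$ such that
\begin{equation}\label{r1}
\|a^H-b\|\le C\{\eps+D_{T_0}(\hat Fa,Fb)\}\qquad\text{for all }a\in\R^m,\ b\in\Sph .
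\end{equation}
In particular,
\begin{equation}\label{r2}
\frac1p\sum_{i=1}^p\|\hat b_i^H-b_i\|^2\le C\eps^2 .
\end{equation}
If Assumption \ref{aB}(b) also holds, then
\begin{equation}\label{r3}
\frac1n\sum_{t\in T_0}\min\{1,\|H\hat f_t+\mu-f_t\|^2\}\le C\eps^2 .
\end{equation}
\end{thm}

The proof starts from one frame. Its $m+1$ true indices satisfy a linear relation, which we scale to read $x_0+\dots+x_m=0$. Its fitted indices also satisfy a linear relation, and each is nearly a monotone function of the true index. This gives an approximate form of Pexider's equation $\sum_jg_j(x_j)=0$, whose exact monotone solutions are affine. Here the errors are in the arguments, the functions have no known modulus of continuity, and the equation may fail on a set of fixed positive measure. Lemma \ref{pexider} gives linear stability despite these difficulties. It locates a positive fraction of the factors, and these then determine the loadings and the other core factors.

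The condition $m\ge2$ is needed. With one factor, every increasing function of $f_t$ produces the same orderings, so \eqref{r3} fails.

\section{Nonmetric factor models}\label{sec3}

\subsection{The model}

Let the pairs $(z_t,y_t)$, with $y_t\in\R^p$, be independent and identically distributed. Write $Z=(z_1,\dots,z_n)$. For $t\neq s$ define
\[
\tau_i(z,\tilde z)=\E\{\sgn(y_{it}-y_{is})\mid z_t=z,\ z_s=\tilde z\}=-\tau_i(\tilde z,z).
\]

\begin{assum}[Concordance]\label{aC}
There is $\gamma\in(0,1]$ with the following property. Whenever $x=b_i'\{f(z)-f(\tilde z)\}\ge0$, we have $\tau_i(z,\tilde z)\ge0$, and $\tau_i(z,\tilde z)\ge\gamma x$ if both states are in the core.
\end{assum}

\begin{assum}[Weak dependence]\label{aD}
There is $\kappa\ge1$ such that, for all nonnegative functions $h_i$ of the rows $Y_i=(y_{i1},\dots,y_{in})$,
\[
\E\Big\{\prod_ih_i(Y_i)\Bigm|Z\Big\}\le\prod_i\big[\E\{h_i(Y_i)^\kappa\mid Z\}\big]^{1/\kappa}.
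\]
\end{assum}

Both $\gamma$ and $\kappa$ may depend on $n$ and $p$. Assumption \ref{aD} replaces the usual bound on the spectral norm of the error covariance. It holds with $\kappa=d+1$ if, given the state, the variables have a fixed dependency graph of degree at most $d$. To see this, color the graph with $d+1$ colors and apply H\"older's inequality, as in Janson (2004). It also holds if, given the state, the variables have a Gaussian copula whose correlation matrix has norm at most $\kappa$. This follows from Theorem 1 of Chen, Dafnis and Paouris (2015): jointly Gaussian standard vectors $X_i$ with joint covariance at most $\kappa I$ satisfy $\E\prod h_i(X_i)\le\prod\{\E h_i(X_i)^\kappa\}^{1/\kappa}$.

Three examples show the range of Assumption \ref{aC}. In the first two, the $g_i$ are arbitrary strictly increasing functions.

\emph{Arbitrary errors.} In \eqref{model}, let the errors be independent of the factors, with $\PP(|u_{it}|\le1)\ge1/2$. If the two values of $\beta_i'f$ differ by $x>0$, then $\tau_i\ge\PP(|u_{it}-u_{is}|<x)$. For $x\le2$, cover $[-1,1]$ by at most $4/x$ half-open intervals of length $x$. The Cauchy--Schwarz inequality bounds the last probability below by $x/16$. Thus $\gamma=\min\{1,\min_i\|\beta_i\|\}/16$ is admissible.

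\emph{Elliptical models.} In \eqref{model}, let $(f_t,u_t)$ be a $N(0,\operatorname{diag}(I_m,\Sigma_u))$ vector multiplied by an independent $\zeta_t>0$ with any fixed law. This includes every multivariate $t$ distribution. Take $z_t=(f_t,\zeta_t)$, and let the core restrict $f_t$ to $\BB$ and $\zeta_t$ to a compact subinterval of $(0,\infty)$ of positive probability. Then
\[
\tau_i=2\Phi\Big(\beta_i'(f-\tilde f)\big/\{\Sigma_{u,ii}(\zeta^2+\tilde\zeta^2)\}^{1/2}\Big)-1 .
\]
So $\gamma\asymp\min\{1,\min_i\|\beta_i\|\Sigma_{u,ii}^{-1/2}\}$, and $\kappa$ is the norm of the correlation matrix of $\Sigma_u$.

\emph{Binary responses.} Let $y_{it}\in\{0,1\}$ with $\PP(y_{it}=1\mid f_t)=\pi_i(b_i'f_t)$. Then $\tau_i=\pi_i(b_i'f)-\pi_i(b_i'\tilde f)$. It suffices that each unknown $\pi_i$ be nondecreasing, with difference quotients at least $\gamma$ on $[-1,1]$.

\subsection{Marginal Kendall's tau estimator}

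Let $\mathcal M$ be the set of $p\times n$ matrices of rank at most $m$. For $A\in\mathcal M$ and a set $T$ of observations, define
\[
K_T(A)=\frac1{pn^2}\sum_{i=1}^p\sum_{t,s\in T}\sgn(y_{it}-y_{is})\sgn(A_{it}-A_{is}).
\]
Observations outside the core may carry almost no signal, and the core is unknown. We therefore select a matrix that no competitor beats by a significant margin on any subsample:
\begin{equation}\label{est}
\hat M\in\mathop{\rm argmin}_{A\in\mathcal M}J(A),\qquad
J(A)=\max_{\tilde A\in\mathcal M,\ T}\frac{K_T(\tilde A)-K_T(A)}{D_T(A,\tilde A)},
\end{equation}
with $0/0=0$. This is estimation by testing, in the spirit of Birg\'e (2006). There are finitely many row orderings, so the extrema are attained. The estimator uses only $m$ and the ranks within each variable.

\begin{thm}\label{main}
Suppose that Assumptions \ref{aF}, \ref{aB}(a), \ref{aC} and \ref{aD} hold. Let $\hat M=\hat B\hat F'$ be any factorization with $m$ columns. With probability at least $1-C/(np)$, there is an invertible $H$ such that
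\[
\frac1p\sum_{i=1}^p\|\hat b_i^H-b_i\|^2\le\frac{C\kappa w_n^2}{\gamma^2}.
\]
Under Assumption \ref{aB}(b), the left side of \eqref{r3} obeys the same bound, with the same $H$ and some $\mu$. If the core has probability one, these conclusions also hold for any maximizer of $K_{\{1,\dots,n\}}$ over $\mathcal M$.
\end{thm}

Weak factors are included. If $\|\beta_i\|\asymp\gamma$ in \eqref{model}, the eigenvalues of $\sum_i\beta_i\beta_i'$ are of order $\lambda=p\gamma^2$. For bounded $\kappa$, the estimator is consistent once $\lambda\gg(1+p/n)\log(np)$.

\subsection{Lower bounds}

Let $L_2$ and $L_\infty$ be the infima over $H$ of the root mean square and the maximum, respectively, of $\|\hat b_i^H-b_i\|$ over $i$.

\begin{thm}\label{lower}
Let $y_t=\gamma Bf_t+u_t$, with $\gamma\in(0,1]$, $f_t$ uniform on $\BB$, and $u_t\sim N(0,I_p)$ independent of $f_t$. Suppose that $\lfloor p/2\rfloor$ loadings are known and contain at least $c_0p$ disjoint frames. The others are arbitrary unit vectors. Every estimator, even one that observes $F$, satisfies
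\[
\sup_B\E L_2\ge c\min\Big\{1,\frac1{\gamma\sqrt n}\Big\},\qquad
\sup_B\E L_\infty\ge c\min\Big\{1,\frac1\gamma\sqrt{\frac{\log p}n}\Big\}.
\]
\end{thm}

For small $c_0$, this model satisfies the conditions of Theorem \ref{main} with $\kappa=1$ and strength $\gamma/3$. Thus, when $p\ge n$, not knowing the factors, the transformations or any of the distributions costs at most a factor of order $\sqrt{\log p}$ in $L_2$.

\section{Conditional sparsity and polynomial-time estimation}\label{sec4}

\subsection{Conditional sparsity on the rank scale}

Define the centered rank and its population version by
\[
R_{it}=\frac1n\sum_{s=1}^n\sgn(y_{it}-y_{is}),\qquad
\bar R_{it}=\E\{\sgn(y_{it}-y_{is})\mid y_{it}\}\quad(s\ne t).
\]
Let $\mathcal R$ be the class of functions $\rho:\R\to\R$ that have $\dot\rho\ge c_0$ on $[-2,2]$ and extend analytically to $|\operatorname{Im}x|<c_0$ with modulus at most $1/c_0$.

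\begin{assum}\label{aP}
\hfill
\begin{itemize}
\item[(a)] Assumption \ref{aF} holds with $z_t=f_t$ and a core of probability one.
\item[(b)] $\E(\bar R_{it}\mid f_t)=\rho_i(b_i'f_t)$ for unknown $\rho_i\in\mathcal R$.
\item[(c)] There is an unknown graph on the variables, with degrees at most a known constant $d$, such that disjoint sets of variables joined by no edge are independent given $f_t$.
\item[(d)] The variables are split into $2d+3$ known groups whose sizes differ by at most one. Each group satisfies both parts of Assumption \ref{aB}, with its size in place of $p$.
\end{itemize}
\end{assum}

Given (a), part (b) holds in \eqref{model} for arbitrary strictly increasing $g_i$ if $\|\beta_i\|\asymp1$ and the errors are independent of the factors with standard Gaussian, logistic or Student marginals, including Cauchy. Indeed, $\rho_i$ is then an average of affine transforms of the error distribution function. That function has a positive derivative and is bounded and analytic on a strip. Part (d) holds with high probability for any fixed split if the directions are sampled from a density bounded below.

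Put $\Psi_{it}=\rho_i(b_i'f_t)$, $e_{it}=\bar R_{it}-\Psi_{it}$ and $\Sigma_e=\cov(e_t)$. The matrix $\Sigma_e$ is the part of the rank covariance that the factors do not explain. By (c), it has at most $d+1$ nonzero entries in each row.

\subsection{Estimating the factors from one group}\label{sec42}

In this subsection $p$ is the size of one group. Let $\mathcal P$ be the polynomials of degree at most $C\log n$, for a large $C$. A candidate $\theta$ consists of factors $\phi_t$, loadings $a_i$ and curves $q_i\in\mathcal P$. Set
\[
\Psi(\theta)_{it}=q_i(a_i'\phi_t),\qquad
|\theta|^2=\frac1n\sum_t\|\phi_t\|^2+\frac1p\sum_i\|a_i\|^2 .
\]
Curves are compared in the norm $\|q\|_*=\max_{[-2,2]}\max(|q|,|\dot q|)$. The procedure uses small constants $\varsigma,h_0,\delta$, chosen in this order in Appendix \ref{appC}.

\emph{Step 1: starting values.} Fix a finite $\delta$-net $\mathcal N_1\subset\BB$. Fix also a finite set $\mathcal N_2$ of pairs, each a unit vector and a polynomial, within Hausdorff distance $\delta$ of $\Sph\times\mathcal R$. Let $n_0=\lceil C_\delta\log(np)\rceil$. Enumerate all assignments of factors in $\mathcal N_1$ to the first $n_0$ observations. For each assignment, choose $(a_i^0,q_i^0)\in\mathcal N_2$ by least squares on $R_{i1},\dots,R_{in_0}$. Then, for every $t\le n$, choose $\phi_t^0\in\mathcal N_1$ by least squares on $R_{1t},\dots,R_{pt}$. This gives $(np)^C$ starting values $\theta^0$. The device of enumerating a small subsample is from Arora, Karger and Karpinski (1999).

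\emph{Step 2: convex refinement.} For each starting value, let $\mathcal K$ be the convex set defined by
\[
\|\phi_t-\phi_t^0\|\le\varsigma,\quad\|a_i-a_i^0\|\le\varsigma,\quad a_i'a_i^0=1,\quad\|q_i-q_i^0\|_*\le\varsigma\qquad\text{for all }i,t .
\]
Given $\theta^k$, round the coordinates of its vectors to multiples of $1/n$, obtaining $\bar\phi_t$ and $\bar a_i$. Define the affine map
\[
\mathcal L_k(\theta)_{it}=q_i(\bar a_i'\bar\phi_t)+\dot q_i^0(a_i^{0\prime}\phi_t^0)\big\{a_i^{0\prime}(\phi_t-\bar\phi_t)+(a_i-\bar a_i)'\phi_t^0\big\}.
\]
For $0\le k\le\lceil\log_2n\rceil$, let $\theta^{k+1}$ minimize $\|R-\mathcal L_k(\theta)\|_{np}^2$, to within $1/n$, over $\theta\in\mathcal K$ with $|\theta-\theta^k|\le h_k=2^{-k}h_0$. This is a Gauss--Newton step with a trust region. It is a bounded convex program of polynomial size, since bounds on a univariate polynomial over an interval are semidefinite constraints.

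\emph{Step 3: selection.} Assumption \ref{aP}(a) gives a constant $c_*>0$, depending only on $m$ and $c_0$, with $\cov(f_t)\succeq2c_*I$. Round the vectors of all iterates from all starting values as above. Keep those whose factors have empirical covariance at least $c_*I$. Return the factors of the candidate with the smallest $\|R-\Psi(\theta)\|_{np}$.

\subsection{A rank-based POET procedure}

Let $\hat F^{(g)}$ be the output for group $g$, and let $\mathcal N$ be a $1/n$-net of $\Sph$ of size at most $n^C$.

\emph{Step 4: refitting.} For each variable $i$ and each group $g$, fit $R_{it}$ by $q(a'\hat f_t^{(g)})$, using least squares over $a\in\mathcal N$ and $q\in\mathcal P$. Let $\hat\Psi_{it}$ be the median over $g$ of the fitted values. Put $\hat F=\hat F^{(1)}$. Let $\hat b_i$ minimize $D_{\{1,\dots,n\}}(\hat Fa,\hat\Psi_i)$ over $a\in\mathcal N$, where $\hat\Psi_i$ is the $i$th row of $\hat\Psi$.

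\emph{Step 5: thresholding.} Form $\hat\Sigma_e=n^{-1}(R-\hat\Psi)(R-\hat\Psi)'$. Set to zero the off-diagonal entries of absolute value at most $Cw_n$, for a large $C$. Call the result $\hat\Sigma_e^\top$.

\begin{thm}\label{poly}
Suppose that Assumption \ref{aP} holds and $w_n\le c$. The constants in Steps 1--5 can be chosen, depending only on $m,c_0,d$, so that the procedure runs in time polynomial in $n$ and $p$ and has the following property. With probability at least $1-C/(np)$, there are an invertible $H$ and a vector $\mu$ such that
\[
\max_{i\le p}\|\hat b_i^H-b_i\|\le Cw_n,\qquad
\frac1n\sum_{t=1}^n\|H\hat f_t+\mu-f_t\|^2\le Cw_n^2,\qquad
\|\hat\Sigma_e^\top-\Sigma_e\|\le Cw_n .
\]
\end{thm}

For small $c_0$, the model of Theorem \ref{lower} with $\gamma=1$ satisfies Assumption \ref{aP} if its known loadings are well spread within each group. Hence the first bound is minimax optimal in order when $p\ge n$.

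\section{Discussions}\label{sec5}

Ellipticity gives an explicit formula for passing from ranks to a linear structure. With at least two factors and loadings in general position, the low-rank constraint already determines that structure. Under Assumption \ref{aP} and for $p\ge n$, the lack of a formula costs nothing in the order of the uniform loading error.

Several questions remain. We take $m$ as known and the observations as independent, and every variable must respond to the factors. We do not know whether the logarithm in Theorem \ref{main} is necessary. We claim no optimality for the factors, for $\Sigma_e$, or when $n\gg p$. Theorem \ref{poly} allows heavy-tailed errors and observations, but it does not cover unbounded factors or a shared random volatility. Its running time is a polynomial of very large degree because of Step 1. It establishes tractability, and we have not studied it numerically. A practical starting value would be the most useful next step.

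\appendix

\section{Proofs in Section \ref{sec2}}

\begin{proof}[\bf Proof of Theorem \ref{rigid}]
We fix three constants in this order: $\delta$ small, $K$ large and $c_1$ small. If $\eps>c_1$, all conclusions hold trivially with $H=I$. So assume $w_n\le\eps\le c_1$.

\emph{Step 0: the event.} Let $\nu_n(A)=n^{-1}\#\{t\in T_0:f_t\in A\}$. Over a class of sets of VC dimension $V$, we have $\sup|\nu_n-\nu|\le C\sqrt{(V+s)/n}$ with probability at least $1-e^{-s}$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. We may therefore assume that
\begin{equation}\label{vc1}
|\nu_n(A)-\nu(A)|\le Cw_n\quad\text{for all intersections $A$ of at most $2m$ half-spaces.}
\end{equation}
In particular,
\begin{equation}\label{slab}
\nu_n(A)\le C(r+w_n)\quad\text{for every slab $A$ of width $r$.}
\end{equation}

Consider a frame, labelled $0,\dots,m$. Choose $\lambda_j$ with $\sum_j\lambda_jb_j=0$ and $\max_j|\lambda_j|=1$. Since $|\lambda_j|=\|\sum_{l\ne j}\lambda_lb_l\|$, every $|\lambda_j|$ is at least $c_0$. Put $x_j(f)=C_0\lambda_jb_j'f$. Then $x=(x_0,\dots,x_m)$ is a linear isomorphism, bounded and with bounded inverse, from $\R^m$ onto
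\[
\Lambda=\Big\{x\in\R^{m+1}:\sum_jx_j=0\Big\}.
\]
Write $\Lambda_r=\Lambda\cap[-r,r]^{m+1}$. Take $C_0$ so large that the image of $(c_0/2)\BB$ contains $\Lambda_4$. By \eqref{vc1},
\begin{equation}\label{slablow}
\nu_n(x_j\in U)\ge c|U|-Cw_n\quad\text{for every interval }U\subset[-4,4].
\end{equation}

Let $\bar u=\lfloor u\sqrt n\rfloor/\sqrt n$. Consider the sets $\{f:x\in\Lambda_2,\ \sum_jh_j(\bar x_j)>0\}$, with arbitrary functions $h_j$. They are positivity sets of a linear space of dimension at most $C\sqrt n$, which bounds their VC dimension. After a union bound over the frames, we may assume that
\begin{equation}\label{vc2}
|\nu_n(A)-\nu(A)|\le C\sqrt{w_n}\quad\text{for all these sets.}
\end{equation}
The events \eqref{vc1} and \eqref{vc2} hold with probability at least $1-C/(np)$. Almost surely, the values $b_i'f_t$, $t\in T_0$, are distinct for each $i$. The rest of the proof is deterministic.

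\emph{Step 1: monotone functions.} Let $d_{it}$ be the quantity $d_t$ for row $i$ of $\hat B\hat F'$ and $M$, with $T=T_0$. By averaging, some frame satisfies
\begin{equation}\label{goodframe}
\frac1n\sum_{j=0}^m\sum_{t\in T_0}d_{jt}^2\le\eps^2/c_0 .
\end{equation}
Work with this frame. Put $x_{jt}=x_j(f_t)$ and $\xi_{jt}=\sgn(\lambda_j)\hat b_j'\hat f_t$. Any $m+1$ vectors in $\R^m$ are linearly dependent. Hence there are numbers $k_j$, not all zero, with $\sum_jk_j\xi_{jt}=0$ for all $t$.

For $|u|\le3$, let $N_j(u)=\#\{s\in T_0:x_{js}\le u\}$, which is positive by \eqref{slablow}. Let $Q_j(u)$ be the $N_j(u)$th smallest of the numbers $\xi_{js}$, $s\in T_0$. The function $Q_j$ is nondecreasing. Also $Q_j(-1)<Q_j(1)$, since otherwise $cn$ of the $\xi_{js}$ would be tied, contradicting \eqref{goodframe}.

Let $\eta=K\eps$, and take $t\in T_0$ with $|x_{jt}|\le2$. If $\xi_{jt}>Q_j(x_{jt}+\eta)$, then at least $N_j(x_{jt}+\eta)$ indices $s$ have $\xi_{js}<\xi_{jt}$. If $\xi_{jt}<Q_j(x_{jt}-\eta)$, fewer than $N_j(x_{jt}-\eta)$ do. In both cases, \eqref{slablow} shows that this count differs from $\#\{s\in T_0:x_{js}<x_{jt}\}$ by at least $c\eta n$. Thus $d_{jt}\ge c\eta$.

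Call $t\in T_0$ \emph{regular} if $d_{jt}<c\eta$ for all $j$. By \eqref{goodframe}, at most $Cn/K^2$ indices in $T_0$ are not regular. Put $g_j=k_jQ_j$, and let $I_j(u,r)$ be the closed interval with endpoints $g_j(u-r)$ and $g_j(u+r)$. We have shown that
\begin{equation}\label{sandwich}
k_j\xi_{jt}\in I_j(x_{jt},\eta)\quad\text{if $t$ is regular and }|x_{jt}|\le2 .
\end{equation}

\emph{Step 2: the functional equation.} By monotonicity, $I_j(u,\eta)\subset I_j(\bar u,2\eta)\subset I_j(u,3\eta)$. Let
\[
S=\Big\{x\in\Lambda_2:0\notin\sum_jI_j(\bar x_j,2\eta)\Big\}.
\]
By \eqref{sandwich}, no regular $t$ has $x(f_t)\in S$. A sum of intervals misses zero exactly when the left endpoints have a positive sum or the right endpoints have a negative sum. So the preimage of $S$ is a union of two sets covered by \eqref{vc2}. The lower bound on the density now shows that $S$ has measure at most $C(K^{-2}+\sqrt\eps)\le\delta$.

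Apply Lemma \ref{pexider} with $3\eta$ in place of $\eta$. It gives $\alpha\ne0$, numbers $\beta_j$, and sets $X_j$ of measure at most $C\delta$, such that
\begin{equation}\label{affine}
|(v-\beta_j)/\alpha-u|\le C\eta/\delta\quad\text{for }u\in[-\tfrac1{16},\tfrac1{16}]\setminus X_j,\ v\in I_j(u,3\eta).
\end{equation}

\emph{Step 3: anchors.} Cut $[-1/16,1/16]$ into cells of length between $\eta$ and $2\eta$. Call a cell bad for $j$ if it is contained in $X_j$. There are at most $C\delta/\eta$ such cells. By \eqref{slab}, they contain $x_{jt}$ for at most $C\delta n$ indices $t\in T_0$.

An \emph{anchor} is a regular $t$ such that, for $j=1,\dots,m$, the value $x_{jt}$ lies in a cell that is not bad for $j$. By \eqref{vc1}, the number of anchors is at least
\[
(c-Cw_n-C\delta-CK^{-2})n\ge c_2n .
\]
From now on, constants may depend on $\delta$ and $K$. For an anchor, $x_{jt}$ is within $2\eta$ of a point $u$ to which \eqref{affine} applies, and $I_j(x_{jt},\eta)\subset I_j(u,3\eta)$. Hence $|(k_j\xi_{jt}-\beta_j)/\alpha-x_{jt}|\le C\eps$ for $j=1,\dots,m$. The first term is an affine function of $\hat f_t$. Inverting the map $f\mapsto(x_1,\dots,x_m)$ gives $H$ and $\mu$ such that $\tilde f_t=H\hat f_t+\mu$ satisfies
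\begin{equation}\label{anchor}
\|\tilde f_t-f_t\|\le C\eps\quad\text{for every anchor }t .
\end{equation}
If $H$ were singular, the anchors would lie in a slab of width $C\eps$, contrary to \eqref{slab}. So $H$ is invertible.

\emph{Step 4: loadings.} If $a=0$, then $D_{T_0}(\hat Fa,Fb)\ge c$ by \eqref{slab}, and \eqref{r1} holds. Otherwise let $\tilde b=a^H$ and $\vartheta=\|\tilde b-b\|$. The values $\tilde b'\tilde f_t$ are ordered in the same way as $a'\hat f_t$. We may assume that $\vartheta/\eps$ exceeds a large constant. There are orthonormal vectors $u,v$ and a number $|\chi|\le1$ with
\[
b=\chi u+\vartheta v/2,\qquad\tilde b=\chi u-\vartheta v/2 .
\]
Fix a small constant $\varrho$. Cover $\BB$ by at most $10/(\varrho\vartheta)$ disjoint slabs orthogonal to $u$, each of width $\varrho\vartheta/4$. By the Cauchy--Schwarz inequality, at least $c_2^2\varrho\vartheta n^2/10$ ordered pairs of anchors share a slab. By \eqref{vc1}, at most $C(\varrho^2\vartheta+w_n)n^2$ of these have $|v'(f_t-f_s)|<\varrho$. At least $c\vartheta n^2$ pairs remain.

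For each remaining pair, $b'(f_t-f_s)$ and $\tilde b'(f_t-f_s)$ have opposite signs and absolute values at least $\varrho\vartheta/4$. By \eqref{anchor}, replacing $f$ by $\tilde f$ does not change the second sign. These pairs are discordant, so $D_{T_0}(\hat Fa,Fb)\ge n^{-1}\sum_td_t\ge c\vartheta$. This proves \eqref{r1}. Squaring and averaging over the rows gives \eqref{r2}.

\emph{Step 5: factors.} Take large constants $K_1$ and then $K_2$. Call row $i$ accurate if $\|\hat b_i^H-b_i\|\le K_1\eps$. By \eqref{r2}, at most $Cp/K_1^2$ rows are not accurate. Fix $t\in T_0$, and put $\Delta=\tilde f_t-f_t$ and $r=\min(1,\|\Delta\|)$. Suppose that $r\ge K_2\eps$, and let $v=\Delta/\|\Delta\|$.

Since $m\ge2$, a tube around a line lies in a slab of the same width. So for a small constant $\varrho$, at least $c_2n/2$ anchors $s$ have $f_s$ at distance at least $8\varrho$ from the line $f_t+\R v$. For such $s$ define
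\[
W_s=\{b:\ b'v\ge\varrho,\ \ 0<b'(f_s-f_t)\le\varrho r/4\}.
\]
Let $u$ be the direction of $f_s-f_t$. The component of $v$ orthogonal to $u$ has length at least $4\varrho$; let $u_\perp$ be its direction. Then $W_s$ contains all unit vectors $b$ with $0<b'u\le\varrho r/8$ and $b'u_\perp\ge1/2$. Hence $\sigma(W_s)\ge cr$.

By Assumption \ref{aB}(b), there are at least $cnpr$ pairs $(i,s)$ with $b_i\in W_s\cup(-W_s)$. By \eqref{slab}, each row occurs in at most $Cnr$ of them. For large $K_1$, at least $cnpr/2$ pairs therefore involve an accurate row. Take such a pair. Changing the signs of both $b_i$ and $\hat b_i$ if necessary, assume that $b_i\in W_s$. Then $b_i'(f_t-f_s)<0$, whereas for large $K_2$
\[
(\hat b_i^H)'(\tilde f_t-\tilde f_s)\ge(\varrho-K_1\eps)\|\Delta\|-\varrho r/4-2K_1\eps-C\eps>0 .
\]
So $(t,s)$ is discordant in row $i$. It follows that every $t\in T_0$ satisfies $r\le K_2\eps+Cp^{-1}\sum_id_{it}$. Squaring and averaging over $t$ proves \eqref{r3}.
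\end{proof}

\section{Proofs in Section \ref{sec3}}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We may assume that $w_n$ is small. A family of $N\ge k$ real polynomials of degree at most two in $k$ variables has at most $(16eN/k)^k$ sign patterns in $\{-1,0,1\}^N$. This is a form of Warren's theorem; see Alon (1995, Section 5). The differences $A_{it}-A_{is}$ are quadratic in the $m(n+p)$ entries of a factorization of $A$. So the number of triples consisting of two sign patterns and a set $T$ is at most $\exp\{C(n+p)\log(np)\}$.

Fix such a triple $(A,\tilde A,T)$ and condition on $Z$. Write $G=K_T(\tilde A)-K_T(A)=\sum_iG_i(Y_i)$. Let $d_{it}$ be the discordance fractions between $A$ and $\tilde A$ on $T$. Changing $y_{it}$, for $t\in T$, changes $G_i$ by at most $8d_{it}/(np)$. The entries of a row are conditionally independent. The exponential form of the bounded differences inequality and Assumption \ref{aD} give
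\[
\E\big[\exp\{s(G-\E(G\mid Z))\}\mid Z\big]\le\exp\{8\kappa s^2D_T(A,\tilde A)^2/(np)\},\qquad s\in\R .
\]
Let $\bar K_T(A)=\E\{K_T(A)\mid Z\}$ for fixed $A$. By a union bound, with probability at least $1-1/(np)$, all triples satisfy
\begin{equation}\label{noise}
\big|K_T(\tilde A)-K_T(A)-\bar K_T(\tilde A)+\bar K_T(A)\big|\le C\sqrt\kappa\,w_nD_T(A,\tilde A).
\end{equation}

By Assumption \ref{aC} and antisymmetry, $\tau_i(z_t,z_s)=|\tau_i(z_t,z_s)|\sgn(M_{it}-M_{is})$. Therefore
\begin{equation}\label{gap}
\bar K_T(M)-\bar K_T(A)\ge\frac1{pn^2}\sum_i\ \sum_{\substack{t,s\in T\\ \text{discordant in row }i}}|\tau_i(z_t,z_s)|\ge0 ,
\end{equation}
where discordance is between $A$ and $M$. With \eqref{noise}, this gives $J(\hat M)\le J(M)\le C\sqrt\kappa\,w_n$. Put $D=D_{T_0}(\hat M,M)$. Taking $(\tilde A,T)=(M,T_0)$ in \eqref{est} and using \eqref{noise} again, we obtain
\begin{equation}\label{upper}
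\bar K_{T_0}(M)-\bar K_{T_0}(\hat M)\le C\sqrt\kappa\,w_nD .
\end{equation}
If $T_0=\{1,\dots,n\}$ and $\hat M$ maximizes $K_{T_0}$, then \eqref{upper} follows directly from \eqref{noise}.

Now let $d_{it}$ refer to $\hat M$ and $M$ on $T_0$. Suppose that $d_{it}\ge Cw_n$ for a large $C$. By \eqref{slab}, at least half of the $nd_{it}$ discordant partners $s$ of $t$ satisfy $|b_i'(f_t-f_s)|\ge cd_{it}$. Their contribution to the sum in \eqref{gap} is at least $c\gamma nd_{it}^2$. Hence the left side of \eqref{upper} is at least $c\gamma(D^2-Cw_n^2)$. This yields $D\le C\sqrt\kappa\,w_n/\gamma$, and Theorem \ref{rigid} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
We first remove the infimum over $H$. Let $L$ be either loss and let $\iota>0$. Choose $H$ attaining $L$ to within $\iota$. Choose $\hat H$ in the same way using only the known rows, so that $\hat H$ is a statistic. Some known frame has both $v_j=\hat b_j^H$ and $\hat v_j=\hat b_j^{\hat H}$ within $C(L+\iota)$ of $b_j$, for $j=0,\dots,m$.

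Suppose that $L+\iota$ is small. The matrix $G=(\hat H')^{-1}H'$ satisfies $Gv_j=\lambda_j\hat v_j$ with $\lambda_j>0$. Write $v_0=\sum_{j\ge1}k_jv_j$ and $\hat v_0=\sum_{j\ge1}\hat k_j\hat v_j$. By the frame property, $|k_j|\ge c$ and $|k_j-\hat k_j|\le C(L+\iota)$. Since $\lambda_j/\lambda_0=\hat k_j/k_j$, we get $\|G/\lambda_0-I\|\le C(L+\iota)$. So the estimator $(\hat b_i^{\hat H})_i$ has loss at most $C(L+\iota)$ with no further transformation. The same is trivially true when $L+\iota$ is not small. It thus suffices to prove the bounds for the losses without the infimum.

Draw the unknown loadings independently and uniformly from two unit vectors at distance $\vartheta\le1$. Given $F$, the rows are independent two-point testing problems. Each has Bayes error at least $\Phi(-\gamma\vartheta\sqrt n/2)$. Turn any estimator into tests by choosing the nearer of the two vectors. A wrong decision implies an estimation error of at least $\vartheta/2$.

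For $\vartheta=\min\{1,1/(\gamma\sqrt n)\}$, the expected fraction of wrong decisions is bounded below. This proves the first claim. For $\vartheta=\min\{1,\sqrt{\log p}/(\gamma\sqrt n)\}$, all decisions are correct with probability at most $\{1-\Phi(-\sqrt{\log p}/2)\}^{p/2}\le1-c$. This proves the second.
\end{proof}

\section{Proofs in Section \ref{sec4}}\label{appC}

Here $T_0=\{1,\dots,n\}$, and we write $D=D_{T_0}$. Each event used below has probability at least $1-C/(np)$. We work on the event of Theorem \ref{rigid} for every group. By the Dvoretzky--Kiefer--Wolfowitz inequality, we may also assume that
\begin{equation}\label{dkw}
\|R-\bar R\|_{\max}\le Cw_n .
\end{equation}
By Cauchy's estimates, the first two derivatives of functions in $\mathcal R$ are uniformly bounded on $\R$. On a fixed bounded interval, their Chebyshev expansions converge geometrically, together with the first derivative. Members of $\mathcal P$ therefore approximate them there to within $1/n$, if the constant in the degree is large enough.

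\begin{lem}\label{fit}
Suppose that \eqref{slab} holds and $\dot\rho\ge c_0$ on $[-1,1]$. For all $a\in\R^n$ and $b\in\Sph$,
\[
D(a,Fb)\le C\{\|a-\rho(Fb)\|_n+w_n\},
\]
where $\rho$ acts entrywise.
\end{lem}

\begin{proof}
Let $x_t=b'f_t$ and $\Delta_t=|a_t-\rho(x_t)|$. Let $U_t$ be the closed interval with center $x_t$ and radius $2\Delta_t/c_0$. A discordant pair has $c_0|x_t-x_s|\le\Delta_t+\Delta_s$, so $x_s\in U_t$ or $x_t\in U_s$. Hence $d_t\le C(\Delta_t+w_n)+v_t$, where $v_t=n^{-1}\#\{s:x_t\in U_s\}$.

The quantity $n^2\sum_tv_t^2$ counts triples $(t,s,\tilde s)$ with $x_t\in U_s\cap U_{\tilde s}$. At the cost of a factor two, take $\Delta_{\tilde s}\le\Delta_s$. Then both $x_t$ and $x_{\tilde s}$ are within $4\Delta_s/c_0$ of $x_s$. By \eqref{slab}, $\sum_tv_t^2\le C\sum_s(\Delta_s+w_n)^2$, and the claim follows.
\end{proof}

\begin{lem}\label{ls}
Let $\mathcal V$ be a fixed family of at most $\exp\{C(n+p)\log(np)\}$ linear spaces of $p\times n$ matrices, each of dimension at most $C(n+p)\log(np)$. With probability at least $1-C/(np)$, the following holds for all $V\in\mathcal V$. If $A-\tilde A\in V$ and $\|R-A\|_{np}^2\le\|R-\tilde A\|_{np}^2+1/n$, then
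\[
\|A-\Psi\|_{np}\le3\|\tilde A-\Psi\|_{np}+Cw_n .
\]
\end{lem}

\begin{proof}
Assumption \ref{aD} holds with $\kappa=d+1$. By Hoeffding's lemma, given $F$, the sum $\sum_{i,t}e_{it}A_{it}$ is sub-Gaussian with variance proxy $\kappa\sum_{i,t}A_{it}^2$ for every fixed $A$. Take a $1/2$-net of the unit sphere of each $V$ and apply a union bound. Together with \eqref{dkw}, this gives $\|P_V(R-\Psi)\|_{np}\le Cw_n$ for all $V$, where $P_V$ is the orthogonal projection. Expanding the squares in the hypothesis gives
\[
\|A-\tilde A\|_{np}^2\le2\|A-\tilde A\|_{np}\big\{\|P_V(R-\Psi)\|_{np}+\|\Psi-\tilde A\|_{np}\big\}+1/n .
\]
Solve this quadratic inequality and use the triangle inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{poly}]
Each step involves polynomially many enumerations or convex programs, so only the error bounds need proof. Parts (i)--(iii) concern one group. Replacing $p$ by the group size changes $w_n$ by a constant factor. We take $\varsigma$ and $\delta$ so small that every candidate in every $\mathcal K$ has strictly increasing curves on $[-2,2]$, and has $|a_i'\phi_t|\le2$ before and after rounding.

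\emph{(i) One starting value is uniformly accurate.} We claim that, for any $h_0>0$, suitable $\delta$, $C_\delta$ and small $w_n$ give a starting value with
\begin{equation}\label{start}
\max_{i,t}\big\{\|\phi_t^0-f_t\|,\ \|a_i^0-b_i\|,\ \|q_i^0-\rho_i\|_*\big\}\le h_0/10 .
\end{equation}
Assign to each $t\le n_0$ the net point nearest to $f_t$. For $(a,q)\in\mathcal N_2$, the averaged criterion for row $i$ is within $C(\delta+w_n)$ of $n_0^{-1}\sum_{t\le n_0}\{\bar R_{it}-q(a'f_t)\}^2$. By Hoeffding's inequality, for large $C_\delta$ and uniformly in $i$ and $(a,q)$, the latter is within $\delta$ of
\[
\E e_{it}^2+\E\{q(a'f_t)-\rho_i(b_i'f_t)\}^2 .
\]
So $(a_i^0,q_i^0)$ is within $\delta$ of a pair $(b,\rho)\in\Sph\times\mathcal R$ with
\[
\int_{c_0\BB}\{\rho(b'f)-\rho_i(b_i'f)\}^2\,df\le C(\delta+w_n).
\]
By Montel's theorem, $\mathcal R$ is compact in $\|\cdot\|_*$. The map $(b,\rho)\mapsto\rho(b'\,\cdot)\in L^2(c_0\BB)$ is continuous. It is injective, because the gradient determines $b$ and analyticity then determines $\rho$. Its inverse is therefore uniformly continuous. The row errors are thus below any prescribed $h_1\le h_0/10$ when $\delta$ and $w_n$ are small.

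For $\phi\in\mathcal N_1$, the averaged criterion for column $t$ is then within $C(h_1+w_n)$ of
\[
\frac1p\sum_ie_{it}^2+\frac1p\sum_i\{\rho_i(b_i'\phi)-\rho_i(b_i'f_t)\}^2 .
\]
Here the cross term is at most $Cw_n$, uniformly in $t$ and $\phi$, by the sub-Gaussian bound in the proof of Lemma \ref{ls}. By Assumption \ref{aB}(a), the second sum lies between constant multiples of $\|\phi-f_t\|^2$. So $\|\phi_t^0-f_t\|^2\le C(h_1+\delta+w_n)$, which proves \eqref{start}.

\emph{(ii) Convergence from this starting value.} For $\theta\in\mathcal K$, apply the mean value theorem to $q_i(a_i'\phi_t)-q_i(\bar a_i'\bar\phi_t)$. The derivative at the intermediate point is within $C\varsigma$ of $\dot q_i^0(a_i^{0\prime}\phi_t^0)$. Also
\[
a_i'\phi_t-\bar a_i'\bar\phi_t=a_i'(\phi_t-\bar\phi_t)+(a_i-\bar a_i)'\bar\phi_t ,
\]
where $a_i$ and $\bar\phi_t$ are within $2\varsigma$ of $a_i^0$ and $\phi_t^0$. Therefore
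\begin{equation}\label{lin}
\|\Psi(\theta)-\mathcal L_k(\theta)\|_{np}\le C\varsigma(|\theta-\theta^k|+1/n).
\end{equation}

Let $C_1$ be a constant specified below. For $\|H-I\|+\|\mu\|\le C_1h_0$, define a \emph{copy} $\theta^*$ of the truth by
\[
\phi_t^*=H^{-1}(f_t-\mu),\qquad s_i=a_i^{0\prime}H'b_i,\qquad a_i^*=H'b_i/s_i ,
\]
with $q_i^*\in\mathcal P$ within $1/n$ of $x\mapsto\rho_i(s_ix+b_i'\mu)$ in $\|\cdot\|_*$. Then $\|\Psi(\theta^*)-\Psi\|_{\max}\le1/n$. By \eqref{start}, all copies lie in $\mathcal K$ if $h_0/\varsigma$ is small. The copy with $H=I$ and $\mu=0$ satisfies $|\theta^*-\theta^0|\le h_0$.

Suppose that some copy satisfies $|\theta^*-\theta^k|\le h_k$. It is then feasible at stage $k$. The difference $\mathcal L_k(\theta^{k+1})-\mathcal L_k(\theta^*)$ lies in the range of the linear part of $\mathcal L_k$. This space has dimension at most $C(n+p)\log n$. It is determined by $n+p$ grid points and $n+p$ net points, so it belongs to a fixed family allowed in Lemma \ref{ls}. That lemma and \eqref{lin} give
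\begin{equation}\label{contract}
\|\Psi(\theta^{k+1})-\Psi\|_{np}\le C(\varsigma h_k+w_n).
\end{equation}
The curves of $\theta^{k+1}$ are strictly increasing, so they do not affect the row orderings. By Lemma \ref{fit} and Theorem \ref{rigid}, the vectors of $\theta^{k+1}$ satisfy \eqref{r2} and \eqref{r3} for some $(H,\mu)$, with $\eps\le C(\varsigma h_k+w_n)\le h_0$.

We check that this $(H,\mu)$ defines a copy. Since $|\theta^{k+1}-\theta^0|\le2h_0$, at least $n/2$ indices satisfy both
\[
\|\phi_t^{k+1}-f_t\|\le Ch_0\quad\text{and}\quad\|(H-I)\phi_t^{k+1}+\mu\|\le Ch_0 .
\]
By \eqref{slab}, these points $\phi_t^{k+1}$ do not fit in a slab of a small constant width. Applying this to each row of $H-I$ gives $\|H-I\|+\|\mu\|\le C_1h_0$. The constant $C_1$ does not depend on $\varsigma$ or $h_0$.

Let $\theta^{**}$ be the resulting copy. The truncation in \eqref{r3} is inactive, since each error is at most $C\varsigma$. The map $v\mapsto H'v/(a_i^{0\prime}H'v)$ is Lipschitz near $a_i^0$. It sends $(a_i^{k+1})^H$ to $a_i^{k+1}$ and $b_i$ to $a_i^{**}$. Hence
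\[
|\theta^{**}-\theta^{k+1}|\le C_2(\varsigma h_k+w_n),
\]
with $C_2$ independent of $\varsigma$ and $h_0$. Choose $\varsigma\le1/(4C_2)$. The right side is then at most $h_{k+1}$ whenever $h_k\ge4C_2w_n$. The induction thus reaches the first $k$ with $h_k<4C_2w_n$, and this $k$ is at most $\log_2n$. At that stage, \eqref{contract} gives an iterate with $\|\Psi(\theta)-\Psi\|_{np}\le Cw_n$.

\emph{(iii) Selection.} Rounding changes the fit of that iterate by at most $C/n$. Its factors are within $3\varsigma$ of the true ones, so it passes the covariance check by Hoeffding's inequality. For two rounded candidates, the difference of their fitted matrices lies in a linear space determined by their grid points, of dimension at most $Cp\log n$. By Lemma \ref{ls}, the selected candidate also has $\|\Psi(\theta)-\Psi\|_{np}\le Cw_n$. It may come from a different starting value, which is harmless because Theorem \ref{rigid} is global. That theorem and Lemma \ref{fit} give \eqref{r1} and \eqref{r3} with $\eps\le Cw_n$.

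All but $Cw_n^2n$ indices satisfy $\|H\hat f_t+\mu\|\le2$. Since $\|\hat f_t\|\le2$ for every $t$, the empirical covariance of $\hat f_t$ over these indices is at least $c_*I/2$. Hence $\|H\|^2\le8/c_*$ and $\|\mu\|\le2+2\|H\|$. All errors in \eqref{r3} are therefore bounded, and
\begin{equation}\label{factors}
\frac1n\sum_t\|H\hat f_t+\mu-f_t\|^2\le Cw_n^2 .
\end{equation}
This holds for each group, with its own $(H,\mu)$. For group 1, it is the second claim.

\emph{(iv) Uniform bounds.} Fix a variable $i$. At least $d+2$ of the $2d+3$ groups contain neither $i$ nor a neighbor of $i$. For such a group $g$, the estimate $\hat F^{(g)}$ is independent of $(e_{it})_{t\le n}$ given $F$. By \eqref{factors}, the vector with entries $\rho_i\{b_i'(H\hat f_t^{(g)}+\mu)\}$ is within $Cw_n$ of the row $\Psi_i$ in $\|\cdot\|_n$. Because $H$ and $\mu$ are bounded, it is also within $C/n$ of a vector $q(\hat F^{(g)}a)$ with $a\in\mathcal N$ and $q\in\mathcal P$.

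Condition on $F$ and $\hat F^{(g)}$. Differences of the fits available in Step 4 lie in $n^C$ fixed subspaces of $\R^n$, each of dimension at most $C\log n$. Apply the argument of Lemma \ref{ls} to this single row, with a union bound over $i$ and $g$. It shows that the least squares fit is within $Cw_n$ of $\Psi_i$. These groups form a majority, so the error of each median is at most the largest of their errors. Thus
\begin{equation}\label{rows}
\max_i\|\hat\Psi_i-\Psi_i\|_n\le Cw_n .
\end{equation}

Now take $(H,\mu)$ from group 1. By Lemma \ref{fit}, $D(\hat\Psi_i,Fb_i)\le Cw_n$. Let $a\in\mathcal N$ be nearest to the direction of $H'b_i$. By \eqref{factors}, an increasing affine function of $\hat Fa$ is within $Cw_n$ of $Fb_i$ in $\|\cdot\|_n$. Lemma \ref{fit} then gives $D(\hat Fa,Fb_i)\le Cw_n$. The definition of $\hat b_i$ and the triangle inequality yield $D(\hat F\hat b_i,Fb_i)\le Cw_n$ for every $i$. The first claim follows from \eqref{r1}.

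Finally, \eqref{dkw}, \eqref{rows} and the Cauchy--Schwarz inequality give $\|\hat\Sigma_e-n^{-1}\sum_te_te_t'\|_{\max}\le Cw_n$. The $e_{it}$ are bounded, so Hoeffding's inequality gives $\|\hat\Sigma_e-\Sigma_e\|_{\max}\le Cw_n$. After thresholding at this level, the error matrix is symmetric and has at most $d+1$ nonzero entries per row, each at most $2Cw_n$ in absolute value. This proves the third claim.
\end{proof}

\section{A Technical Lemma}

Recall that $\Lambda_r=\{x\in[-r,r]^{m+1}:\sum_jx_j=0\}$. We measure its subsets by Lebesgue measure in any $m$ of the coordinates; the choice does not matter.

\begin{lem}\label{pexider}
Let $m\ge2$. There are $\delta_0,C>0$, depending only on $m$, with the following property. Let $0<\delta\le\delta_0$ and $0<\eta\le\delta_0\delta$. Let $g_0,\dots,g_m$ be monotone functions on $[-3,3]$, not all constant on $[-1,1]$. Let $I_j(u)$ be the closed interval with endpoints $g_j(u-\eta)$ and $g_j(u+\eta)$. Suppose that
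\begin{equation}\label{incl}
0\in I_0(x_0)+\dots+I_m(x_m)
\end{equation}
for all $x\in\Lambda_2$ outside a set of measure at most $\delta$. Then there are $\alpha\ne0$ and $\beta_0,\dots,\beta_m$ such that, for each $j$,
\[
\max_{v\in I_j(u)}|v-\alpha u-\beta_j|\le C|\alpha|\eta/\delta
\]
for all $u\in[-1/16,1/16]$ outside a set of measure at most $C\delta$.
\end{lem}

Step 1 of the proof is the self-correction argument of Blum, Luby and Rubinfeld (1993). Step 2 is a local form of the doubling argument of Hyers (1941). Together they give an error relative to the oscillation of the $g_j$, which could be far larger than $|\alpha|$. Step 3 excludes this possibility.

\begin{proof}
Let $O=\max_j|g_j(1)-g_j(-1)|>0$ and $s=\eta O/\delta$. Let $\omega_j(u)$ be the length of $I_j(u)$. By monotonicity,
\begin{equation}\label{omega}
\int_{-1+\eta}^{1-\eta}\omega_j(u)\,du\le2\eta O .
\end{equation}
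So $\omega_j\le s$ on $[-1,1]$ outside a set of measure $4\delta$. Since $g_j(u)\in I_j(u)$, condition \eqref{incl} gives
\begin{equation}\label{approx}
\Big|\sum_jg_j(x_j)\Big|\le(m+1)s\quad\text{on $\Lambda_1$ outside a set of measure }C\delta .
\end{equation}

\emph{Step 1: increments are nearly constant.} Fix $h\in[0,1/4]$ and write $\nabla_j(u)=g_j(u+h)-g_j(u)$. Take distinct indices $j,k$, and a third index $l$, which exists because $m\ge2$. Draw $u$ and $v$ independently and uniformly from $[-1/4,1/4]$. Consider the two points of $\Lambda$ with
\[
(x_j,x_k)=(u+h,v)\qquad\text{and}\qquad(x_j,x_k)=(u,v+h).
\]
Give them the same coordinates outside $\{j,k,l\}$, drawn independently and uniformly from $[-1/(4m),1/(4m)]$. Their $l$th coordinates then agree as well. Both points lie in $\Lambda_1$ and have bounded densities. Subtracting the two instances of \eqref{approx} gives $|\nabla_j(u)-\nabla_k(v)|\le Cs$ with probability at least $1-C\delta$.

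Take $k=0$. By Fubini's theorem, we can fix one $v$ that works for all $j\ge1$. Put $A(h)=\nabla_0(v)$. Then
\begin{equation}\label{inc}
|g_j(u+h)-g_j(u)-A(h)|\le Cs
\end{equation}
for $u\in[-1/4,1/4]$ outside a set of measure $C\delta$. Comparing index 0 with index 1 gives \eqref{inc} for $j=0$ too. This holds for every $h\in[0,1/4]$, and $|A(h)|\le O$.

\emph{Step 2: the increments are nearly linear.} Let $h,\tilde h\ge0$ with $h+\tilde h\le1/4$. For small $\delta_0$, some $u\in[-1/4,0]$ makes \eqref{inc} valid at each of $(u,h)$, $(u+h,\tilde h)$ and $(u,h+\tilde h)$. Hence
\[
|A(h+\tilde h)-A(h)-A(\tilde h)|\le s_1:=Cs .
\]
Put $\alpha=4A(1/4)$, $\bar A(h)=A(h)-\alpha h$ and $S=\sup_{[0,1/4]}|\bar A|<\infty$. For $h\le1/8$, we have $|\bar A(h)|\le(S+s_1)/2$. For $h\ge1/8$, the identity $\bar A(1/4)=0$ gives
\[
|\bar A(h)|\le|\bar A(1/4-h)|+s_1\le(S+3s_1)/2 .
\]
Therefore $S\le3s_1$, and \eqref{inc} holds with $\alpha h$ in place of $A(h)$.

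By Fubini's theorem, some $u_j\in[-1/8,-1/16]$ satisfies this inequality for all $h\in[0,1/4]$ outside a set of measure $C\delta$. With $\beta_j=g_j(u_j)-\alpha u_j$, we obtain
\begin{equation}\label{nearaff}
|g_j(u)-\alpha u-\beta_j|\le Cs\quad\text{on $[-\tfrac1{16},\tfrac1{16}]$ outside a set of measure }C\delta .
\end{equation}
Choose nonexceptional points in $[1/20,1/16]$ and in $[-1/16,-1/20]$. Monotonicity then gives
\begin{equation}\label{central}
|g_j(1/20)-g_j(-1/20)|\le|\alpha|+Cs\qquad\text{for every }j .
\end{equation}

\emph{Step 3: the slope controls the oscillation.} Relabel so that $g_0$ attains $O$. Put $h=1/100$ and cut $[-1,1]$ into intervals of length $h$. One of them, $[a,a+h]$, has $|g_0(a+h)-g_0(a)|\ge O/200$. Reflecting all arguments preserves \eqref{incl}, \eqref{omega} and \eqref{central}, so we may assume that $0\le a\le1-h$.

Draw, independently and uniformly,
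\[
x_0\in[a+2h,a+3h],\qquad x_1\in[-4h,-3h],\qquad x_j\in[-h/m,0]\quad(j\ge3).
\]
Define $x_2$ by $\sum_jx_j=0$. Then $-x_2\in[a-3h,a]$, so $|x_j|\le1-h\le1-\eta$ for all $j\ge2$. Obtain $\tilde x$ from $x$ by subtracting $4h$ from $x_0$ and adding $4h$ to $x_1$. Both points lie in $\Lambda_2$ and have bounded densities. By \eqref{omega}, $\E\sum_{j\ge2}\omega_j(x_j)\le C\eta O$. For small $\delta_0$, there is therefore an outcome in which both points satisfy \eqref{incl} and $\sum_{j\ge2}\omega_j(x_j)\le C\eta O$.

Choose $v_j\in I_j(x_j)$ and $\tilde v_j\in I_j(\tilde x_j)$ with $\sum_jv_j=\sum_j\tilde v_j=0$. Since $x_0-\eta\ge a+h$ and $\tilde x_0+\eta\le a$, we have $|v_0-\tilde v_0|\ge O/200$. The points $x_1\pm\eta$ and $\tilde x_1\pm\eta$ lie in $[-1/20,1/20]$, so \eqref{central} bounds $|v_1-\tilde v_1|$. Consequently
\[
\frac O{200}\le|v_1-\tilde v_1|+\sum_{j\ge2}\omega_j(x_j)\le|\alpha|+Cs+C\eta O\le|\alpha|+C\delta_0O .
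\]
For small $\delta_0$, this gives $O\le400|\alpha|$. Thus $\alpha\ne0$ and $s\le400|\alpha|\eta/\delta$. The conclusion follows from \eqref{nearaff} and the bound $\omega_j\le s$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. (1995). Tools from higher algebra. In \emph{Handbook of Combinatorics}, Vol.~2. Elsevier.

Arias-Castro, E. (2017). Some theory for ordinal embedding. \emph{Bernoulli} \textbf{23}.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} \textbf{58}.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} \textbf{70}.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{42}.

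Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} \textbf{47}.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} \textbf{89}.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} \textbf{280}.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. \emph{J. Amer. Statist. Assoc.} \textbf{115}.

Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. \emph{Psychometrika} \textbf{62}.

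Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. Ser. B} \textbf{75}.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} \textbf{46}. arXiv:1507.08377.

Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{J. Mach. Learn. Res.} \textbf{18}.

Ganti, R., Balzano, L. and Willett, R. (2015). Matrix completion under monotonic single index models. \emph{Adv. Neural Inf. Process. Syst.} \textbf{28}.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J. Econometrics} \textbf{35}.

Han, F. and Liu, H. (2014). Scale-invariant sparse PCA on high-dimensional meta-elliptical data. \emph{J. Amer. Statist. Assoc.} \textbf{109}.

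He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. \emph{J. Bus. Econom. Statist.} \textbf{40}.

Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA} \textbf{27}.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} \textbf{24}.

Kruskal, J. B. and Shepard, R. N. (1974). A nonmetric variety of linear factor analysis. \emph{Psychometrika} \textbf{39}.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. \emph{J. Math. Psych.} \textbf{1}.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. \emph{Adv. Neural Inf. Process. Syst.} \textbf{35}.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} \textbf{61}.

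Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xu, X., Ma, H., Wang, H. and Feng, L. (2025). High dimensional matrix estimation through elliptical factor models. arXiv:2512.19325.

Zhao, Y. and Udell, M. (2020). Matrix completion with quantified uncertainty through low rank Gaussian copula. \emph{Adv. Neural Inf. Process. Syst.} \textbf{33}.

\endgroup
\end{document}
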